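# A Short Proof of Weak Convergence for the Inexact Inertial Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the weak convergence theorem of Khatibzadeh and Ranjbar (2015) for the inexact inertial proximal algorithm, and we remove two of its hypotheses. Assume that the iterates $u_n$ are bounded, the errors are summable, the inertial parameters satisfy $0\le\alpha_n\le\alpha<1$ and $\sum\alpha_n|u_n-u_{n-1}|^2<\infty$, and the step sizes satisfy $\sum\lambda_n^2=\infty$. Then $u_n$ converges weakly to a zero of the maximal monotone operator. The proof rests on one estimate for the distance from $u_n$ to a set, which need not be convex. For the subdifferential of a proper, convex, lower semicontinuous function, the condition on the step sizes can be weakened to $\sum\lambda_n=\infty$.

**Key Words:** Inertial proximal algorithm, Maximal monotone operator, Invariant set, Weak convergence, Subdifferential.

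**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K10.

## 1 Introduction and preliminaries

Throughout, $H$ stands for a real Hilbert space, $(\cdot,\cdot)$ for its scalar product and $|\cdot|$ for its norm. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. We write $d(x,C)=\inf_{c\in C}|x-c|$ and $[t]_+=\max\{t,0\}$. We fix a maximal monotone operator $A$ in $H$, with resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$.

The proximal point algorithm $u_{n+1}=J_{\lambda_{n+1}}u_n$ goes back to Martinet [11] and Rockafellar [13]. Brézis and Lions [5] proved that it converges weakly to a zero of $A$ if a zero exists and $\sum\lambda_n^2=\infty$. Alvarez [1] and Alvarez and Attouch [2] added an inertial term. With errors $e_n\in H$, the method reads

$$
u_{n+1}=J_{\lambda_{n+1}}\big(u_n+\alpha_n(u_n-u_{n-1})+e_n\big),\qquad n\ge1, \tag{1.1}
$$

where $u_0,u_1\in H$, $\lambda_n>0$ and $\alpha_n\geq 0$.

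Khatibzadeh and Ranjbar [9, Theorem 3.5] proved that a bounded sequence generated by (1.1) converges weakly to a zero of $A$ under six conditions, for which we keep their labels. Four of them are

$$
\begin{aligned}
&(\alpha_1)\quad 0\le\alpha_n\le\alpha<1\ \text{ for all } n,
&&(\alpha_2)\quad \sum_n\alpha_n|u_n-u_{n-1}|^2<\infty,\\
&(E_1)\quad \sum_n|e_n|<\infty,
&&(\Lambda_2)\quad \sum_n\lambda_n^2=\infty,
\end{aligned}
$$

and the other two are

$$
(\alpha_5)\quad\sum_n\frac{\alpha_n^2|u_n-u_{n-1}|^2}{\lambda_{n+1}^2}<\infty,
\qquad
(E_3)\quad\sum_n\frac{|e_n|^2}{\lambda_{n+1}^2}<\infty .
$$

Their proof has four parts. An ergodic argument produces a zero $p$. An energy estimate shows that $|u_n-p|$ converges. A second energy estimate gives $\sum\lambda_n^2|v_n|^2<\infty$, where $v_n\in Au_n$ is the residual defined in (1.2) below. Finally, a comparison of consecutive residuals, which needs $(\alpha_5)$ and $(E_3)$, shows that $|v_n|$ converges. Three auxiliary lemmas on real sequences support these steps. The same comparison of residuals appears in the recent work [7] on the stochastic algorithm without inertia. The recursion (1.1) is also studied in [8], and a general framework for inertial iterations with errors is given in [6].

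Here a single lemma replaces all four parts. The usual estimate for $|u_n-p|^2$ remains true for $d(u_n,C)^2$, for any nonempty set $C$ whose distance the resolvent steps do not increase. Taking $C$ to be a point gives the existence of a zero and both energy estimates. Taking $C$ to be the set of $\varepsilon$-approximate zeros shows that weak cluster points are zeros. No averages are formed, residuals are never compared, and $(\alpha_5)$ and $(E_3)$ are not needed.

Several ingredients are classical. For a one-point set, the computation in Lemma 2.1, including the use of positive parts, is that of [1, 2]; see also [6, 10]. Its extension to sets expresses the well-known concavity of $d(\cdot,C)^2-|\cdot|^2$ [3]. Inequality (3.1) is the standard bound on the Yosida approximation [4], and the series $\sum\lambda_n^2|v_n|^2$ comes from [5]. The existence argument in Proposition 2.2 is akin to the truncation to a large ball in [13], and the uniqueness of the cluster point is Opial's argument [12]. The contribution of this note is to apply the inertial estimate to sets of approximate zeros, which we have not seen done before.

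Section 2 contains the lemma and the existence of a zero. Section 3 completes the proof of the main theorem. Section 4, which is not needed for that proof, treats subdifferentials.

The main proof uses only two textbook facts about maximal monotone operators [4, Chapter II].

**(F1)** Each $J_\lambda$ is single-valued, defined on all of $H$ and nonexpansive, and $(x-J_\lambda x)/\lambda\in AJ_\lambda x$ for all $x\in H$.

**(F2)** If $b_k\in Aa_k$, $a_k\rightharpoonup q$ and $b_k\to0$, then $0\in Aq$.

**Notation 1.1.** For a sequence generated by (1.1) and $n\ge1$, put

$$
y_n=u_n+\alpha_n(u_n-u_{n-1})+e_n,\qquad v_{n+1}=\frac{y_n-u_{n+1}}{\lambda_{n+1}}. \tag{1.2}
$$

Thus $u_{n+1}=J_{\lambda_{n+1}}y_n$ and $v_{n+1}\in Au_{n+1}$. We denote by $(\Lambda_1)$ the condition $\sum_n\lambda_n=\infty$, which follows from $(\Lambda_2)$.

## 2 Distance to a Set and Existence of a Zero

We begin with the estimate on which everything else depends, and then apply it to one-point sets.

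**Lemma 2.1.** *Let $\{u_n\}$ be a bounded sequence generated by (1.1), and assume $(\alpha_1)$, $(\alpha_2)$ and $(E_1)$. Let $C$ be a nonempty subset of $H$.*

*(a) If $s_n:=d(y_n,C)^2-d(u_{n+1},C)^2\ge0$ for all $n\ge 1$, then $\lim_n d(u_n,C)$ exists and $\sum_n s_n<\infty$.*

*(b) If $J_\lambda C\subset C$ for all $\lambda>0$, and $u_n\in C$ for infinitely many $n$, then $d(u_n,C)\to0$.*

*Proof.* (a) Put $h_n=d(u_n,C)^2$ and $z_n=u_n+\alpha_n(u_n-u_{n-1})$. For every $c\in C$,

$$
|z_n-c|^2=(1+\alpha_n)|u_n-c|^2-\alpha_n|u_{n-1}-c|^2+\alpha_n(1+\alpha_n)|u_n-u_{n-1}|^2 .
$$

The middle term on the right is at most $-\alpha_nh_{n-1}$. Using this and then taking the infimum over $c$, we get

$$
d(z_n,C)^2\le h_n+\alpha_n(h_n-h_{n-1})+2\alpha_n|u_n-u_{n-1}|^2 .
$$

The sequences $\{z_n\}$ and $y_n=z_n+e_n$ are bounded, and $d(\cdot,C)^2$ is Lipschitz on bounded sets. Hence $h_{n+1}+s_n=d(y_n,C)^2\le d(z_n,C)^2+M|e_n|$ for some constant $M$. With $\theta_n=[h_n-h_{n-1}]_+$, it follows that

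$$
h_{n+1}-h_n+s_n\le\alpha\theta_n+\delta_n, \tag{2.1}
$$

where $\delta_n=2\alpha_n|u_n-u_{n-1}|^2+M|e_n|$ is summable.

Since $s_n\ge0$, (2.1) gives $\theta_{n+1}\le\alpha\theta_n+\delta_n$. Therefore $(1-\alpha)\sum_{n=1}^N\theta_n\le\theta_1+\sum_n\delta_n$ for all $N$, and $\sum_n\theta_n<\infty$. The sequence $h_n-\sum_{k=1}^n\theta_k$ is nonincreasing and bounded below, so $h_n$ converges. Summing (2.1) gives $\sum_ns_n<\infty$.

(b) For $c\in C$ we have $J_{\lambda_{n+1}}c\in C$, so

$$
d(u_{n+1},C)\le|J_{\lambda_{n+1}}y_n-J_{\lambda_{n+1}}c|\le|y_n-c| .
$$

Thus $s_n\ge0$, and $d(u_n,C)$ converges by (a). It vanishes infinitely often, so its limit is $0$. $\square$

**Proposition 2.2.** *Let $\{u_n\}$ be a bounded sequence generated by (1.1), and assume $(\alpha_1)$, $(\alpha_2)$, $(E_1)$ and $(\Lambda_1)$. Then $A^{-1}(0)\ne\emptyset$, and for every $p\in A^{-1}(0)$,*

$$
\lim_n|u_n-p|\ \text{ exists},\qquad
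\sum_{n\ge2}\lambda_n(v_n,u_n-p)<\infty,\qquad
\sum_{n\ge2}\lambda_n^2|v_n|^2<\infty. \tag{2.2}
$$

*Proof.* Let $p$ be any point such that $(v_n,u_n-p)\ge0$ for all $n\ge2$. By monotonicity, every zero of $A$ is such a point. Since $y_n=u_{n+1}+\lambda_{n+1}v_{n+1}$, the choice $C=\{p\}$ gives

$$
s_n=2\lambda_{n+1}(v_{n+1},u_{n+1}-p)+\lambda_{n+1}^2|v_{n+1}|^2\ge0 .
$$

So (2.2) holds for $p$ by Lemma 2.1(a).

To find a zero, put $R=\sup_n|u_n|$ and $p_k=J_k0$ for $k=1,2,\dots$ Then $-p_k/k\in Ap_k$, and monotonicity gives

$$
(v_n,u_n-p_k)\ge\frac1k(p_k,p_k-u_n)\ge\frac1k|p_k|\,(|p_k|-R),\qquad n\ge2 .
$$

If $|p_k|>R$ for some $k$, the right side is a positive number independent of $n$. Then (2.2) holds for $p=p_k$ and forces $\sum_n\lambda_n<\infty$, contrary to $(\Lambda_1)$. Hence $|p_k|\le R$ for all $k$. So $p_k/k\to0$, and $\{p_k\}$ has a weak cluster point, which is a zero of $A$ by (F2). $\square$

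## 3 Weak Convergence with Summable Errors

We now apply Lemma 2.1 to sets of approximate zeros. The result is Theorem 3.5 of [9] without the hypotheses $(\alpha_5)$ and $(E_3)$.

**Theorem 3.1.** *Let $\{u_n\}$ be a bounded sequence generated by (1.1), and assume $(\alpha_1)$, $(\alpha_2)$, $(E_1)$ and $(\Lambda_2)$. Then $u_n-J_1u_n\to0$, and $u_n\rightharpoonup p$ for some $p\in A^{-1}(0)$.*

*Proof.* By Proposition 2.2 and $(\Lambda_2)$, $\liminf_n|v_n|=0$. So for each $\varepsilon>0$ the set

$$
C_\varepsilon=\{a\in H:\ |b|\le\varepsilon\ \text{ for some } b\in Aa\}
$$

contains $u_n$ for infinitely many $n$. If $a\in C_\varepsilon$ and $b$ is as in this definition, then $a=J_\lambda(a+\lambda b)$, and nonexpansiveness gives

$$
|a-J_\lambda a|\le\lambda\varepsilon\qquad\text{for all }\lambda>0. \tag{3.1}
$$

Since $(a-J_\lambda a)/\lambda\in AJ_\lambda a$, this shows that $J_\lambda a\in C_\varepsilon$. By Lemma 2.1(b), $d(u_n,C_\varepsilon)\to0$.

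By (3.1), $|u_n-J_1u_n|\le2|u_n-a|+\varepsilon$ for every $a\in C_\varepsilon$. Hence $\limsup_n|u_n-J_1u_n|\le\varepsilon$ for every $\varepsilon>0$, that is, $u_n-J_1u_n\to0$. If $u_{n_j}\rightharpoonup q$, then also $J_1u_{n_j}\rightharpoonup q$. Since $u_n-J_1u_n\in AJ_1u_n$, (F2) gives $0\in Aq$. Thus every weak cluster point of $\{u_n\}$ is a zero of $A$.

Finally, let $p$ and $q$ be weak cluster points. By (2.2), the sequence

$$
2(u_n,p-q)=|u_n-q|^2-|u_n-p|^2+|p|^2-|q|^2
$$

converges. Passing to the limit along the two subsequences gives $(p,p-q)=(q,p-q)$, so $p=q$. The bounded sequence $\{u_n\}$ has exactly one weak cluster point, and therefore converges weakly to it. $\square$

**Remark 3.2.** Theorem 3.1 is strictly more general than [9, Theorem 3.5]. Take $H=\mathbb R$, let $A$ be the subdifferential of $x\mapsto[x]_+$, and put $\alpha_n=\frac12$ and $u_n=(-\frac12)^n$. Let $\lambda_n=2^{-n}$ and $v_n=1$ for even $n$, and let $\lambda_n=1$ and $v_n=0$ for odd $n$. Then $v_n\in Au_n$, and (1.1) holds with $e_n=6u_{n+1}+\lambda_{n+1}v_{n+1}$. All hypotheses of Theorem 3.1 are satisfied. For odd $n$, however,

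$$
\frac{\alpha_n|u_n-u_{n-1}|}{\lambda_{n+1}}=3,\qquad\frac{|e_n|}{\lambda_{n+1}}=7,
$$

so both $(\alpha_5)$ and $(E_3)$ fail. Moreover, $|v_n|$ has no limit, so an argument through $v_n\to0$, as in [9], cannot cover this case.

**Remark 3.3.** In Lemma 2.1, boundedness is used only to control the term $M|e_n|$. If $e_n\equiv0$ and $A$ has a zero $p$, the lemma with $C=\{p\}$ therefore proves that $\{u_n\}$ is bounded. So for the exact algorithm, boundedness in Theorem 3.1 may be replaced by $A^{-1}(0)\ne\emptyset$. This recovers [2, Theorem 2.1], where $\inf_n\lambda_n>0$ is assumed.

**Remark 3.4.** Suppose, in addition to the hypotheses of Theorem 3.1, that $J_1$ is compact. Then $\{J_1u_n\}$ is relatively compact and converges weakly to $p$, so it converges strongly. Hence $u_n\to p$, which is [9, Theorem 5.1].

## 4 The Case of a Subdifferential

For a subdifferential, sublevel sets can take the place of $C_\varepsilon$, and $(\Lambda_1)$ suffices. This gives [9, Theorem 4.3] without its hypotheses $\sum_n\alpha_n^2|u_n-u_{n-1}|^2/\lambda_{n+1}<\infty$ and $\sum_n|e_n|^2/\lambda_{n+1}<\infty$.

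**Theorem 4.1.** *Let $A=\partial\varphi$, where $\varphi:H\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous. Let $\{u_n\}$ be a bounded sequence generated by (1.1), and assume $(\alpha_1)$, $(\alpha_2)$, $(E_1)$ and $(\Lambda_1)$. Then $\{u_n\}$ converges weakly to a minimizer of $\varphi$.*

*Proof.* By Proposition 2.2, $A$ has a zero $p$, that is, a minimizer of $\varphi$. Since $0\le\varphi(u_n)-\varphi(p)\le(v_n,u_n-p)$ for $n\ge2$, (2.2) and $(\Lambda_1)$ give $\liminf_n\varphi(u_n)=\varphi(p)$. So for each $\varepsilon>0$ the set

$$
S_\varepsilon=\{a\in H:\ \varphi(a)\le\varphi(p)+\varepsilon\}
$$

contains $u_n$ for infinitely many $n$. By (F1) and the subgradient inequality, $\varphi(J_\lambda a)\le\varphi(a)-|a-J_\lambda a|^2/\lambda$, so $J_\lambda S_\varepsilon\subset S_\varepsilon$. Lemma 2.1(b) gives $d(u_n,S_\varepsilon)\to0$.

The set $S_\varepsilon$ is closed and convex, hence weakly closed, so it contains every weak cluster point of $\{u_n\}$. As $\varepsilon$ is arbitrary, all these points minimize $\varphi$ and are zeros of $A$. The last paragraph of the proof of Theorem 3.1 now applies unchanged. $\square$
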